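\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{How many extra queries make robust information discovery\\ easy to approximate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust optimization with decision-dependent information discovery (DDID), one may query $q$ cost coefficients before committing to a solution. Under continuous budget uncertainty, choosing these queries is NP-hard even for very simple nominal problems. We show that, for every nominal problem, the optimum with $q$ queries can be approximated by a randomized algorithm that calls a nominal solver polynomially often and makes a number of queries that is independent of the number of items. If $\Delta$ is the ratio of the largest to the smallest deviation, then any ratio $\alpha\in[1+\varepsilon,q]$ is reached with
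\[
O_\varepsilon\Bigl(\frac{qD}{\alpha}\cdot\frac{\ln(2q/D)}{\ln(2\alpha)}\Bigr)\ \text{queries},\qquad D=\min\{\Delta,q/\alpha\}.
\]
For $\alpha\le\sqrt q$, this is optimal among algorithms that access the nominal problem only through polynomially many solver calls, except in a narrow range of $\Delta$ where a factor $O(\log\log q)$ remains. In that model, a fixed ratio $\alpha>1$ thus costs $\Theta(q\log q)$ queries with equal deviations and $\Theta(q^2)$ with arbitrary ones. Without extra queries, the best ratios are $\Theta(\log q/\log\log q)$ and $\Theta(\sqrt q)$, and no function of $q$ queries is enough for ratio exactly one. For explicitly given nominal problems and fixed $\alpha$, we prove lower bounds of $\Omega(q\log q)$ queries with equal deviations unless $\mathrm{P}=\mathrm{NP}$, and of $q^{2-o(1)}$ queries in general under the exponential time hypothesis.

\medskip
\noindent\textbf{Keywords:} robust optimization, DDID, budget uncertainty, approximation, oracle complexity
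\end{abstract}

\section{Introduction}

Budget uncertainty owes much of its success to a theorem of Bertsimas and Sim~\cite{BS}: the robust counterpart of any combinatorial problem with uncertain costs is solved by $n+1$ calls to a solver for the nominal problem. Decision-dependent information discovery, introduced in~\cite{VGY}, adds a first stage in which some of the costs are measured. Exact methods were developed in~\cite{PGDT,OPR}, and it is natural to ask how much of the theorem survives this additional stage.

Let $\Y\subseteq2^{[n]}$ be a non-empty family of solutions, $c$ a vector of nominal costs, $d>0$ a vector of deviations and $\Gamma>0$ a budget. All data are rational, and we write $c(Y)=\sum_{i\in Y}c_i$. Define
\[
\Xi=\Bigl\{\xi\in\R^n \;\Big|\; 0\le\xi\le d,\ \sum_{i\in[n]}\frac{\xi_i}{d_i}\le\Gamma\Bigr\},\qquad
\Xi(Q,\mu)=\{\xi\in\Xi\mid \xi_i=\mu_i\ \forall i\in Q\}.
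\]
Given a query budget $q\le n$, the problem is
\begin{equation}\tag{DDID}
\OPT=\min_{|Q|\le q}\Phi(Q),\qquad\text{where}\quad
\Phi(Q)=\max_{\mu\in\Xi}\ \min_{Y\in\Y}\ \max_{\xi\in\Xi(Q,\mu)}\ \sum_{i\in Y}(c_i+\xi_i).
\end{equation}
In words, we query $Q$, the adversary reveals the deviations on $Q$, we choose $Y$, and the adversary spends the rest of the budget. Enlarging $Q$ cannot increase $\Phi(Q)$.

Omer, Poss and Rougier~\cite{OPR} showed that $\Phi(Q)$ is easy to compute when the nominal problem is easy, so that enumeration solves (DDID) in time $n^{O(q)}$. Chen, German, Omer and Poss~\cite{CGOP} recently proved that the problem is NP-hard already when $\Y$ consists of all pairs of items. They also solved it in polynomial time for the selection problem when all deviations are equal. This leaves two questions. Does some form of the Bertsimas--Sim theorem hold for all nominal problems? And what role do equal deviations play beyond selection?

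We answer both by allowing the algorithm more queries than the optimum. Let $\nu=\min_{Y\in\Y}c(Y)$. We call a set $Q$, of any size, \emph{$\alpha$-good} if
\[
\Phi(Q)-\nu\le\alpha\,(\OPT-\nu).
\]
When $c\ge0$, this implies $\Phi(Q)\le\alpha\,\OPT$. All our lower bounds have $c=0$, so they also hold for this weaker requirement. The relevant parameter turns out to be the \emph{spread} $\Delta=\max_id_i/\min_id_i$. For $1\le\alpha\le q$, let
\begin{equation}\label{eq:N}
N(q,\Delta,\alpha)=\frac{qD}{\alpha}\cdot\frac{\ln(2q/D)}{\ln(2\alpha)},\qquad D=\min\{\Delta,q/\alpha\}.
\end{equation}
Our main result is that this quantity describes the trade-off between cost and queries. For $\alpha\ge1+\varepsilon$, an $\alpha$-good set of size $O_\varepsilon(N)$ is found in expected polynomial time with a nominal solver (Theorem~\ref{thm:upper}). For $\alpha\le\sqrt q$, an algorithm that sees $\Y$ only through polynomially many solver calls needs $\Omega(N)$ queries (Theorem~\ref{thm:lower}). The one exception is the range $q/(\alpha\ln^8q)<\Delta<q/\alpha$, where our two bounds differ by a factor $O(\log\log q)$. For such algorithms we obtain, in particular, the following.
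\begin{center}
\begin{tabular}{lcc}
\hline
 & equal deviations & arbitrary deviations\\
\hline
queries needed for a fixed ratio $\alpha>1$ & $\Theta(q\log q)$ & $\Theta(q^2)$\\
best ratio with $q$ queries & $\Theta(\log q/\log\log q)$ & $\Theta(\sqrt q)$\\
\hline
\end{tabular}
\end{center}
Between the two columns, a fixed ratio costs $\Theta(\Delta\,q\log q)$ queries for $\Delta\le q^{1-\eta}$ and fixed $\eta>0$. The loss in cost cannot be removed: ratio one requires $\sqrt n$ queries in the same model, even with equal deviations (Theorem~\ref{thm:exact}).

We also prove lower bounds for easy nominal problems that are given explicitly. The exponents in~\eqref{eq:N} are optimal under the exponential time hypothesis (Theorem~\ref{thm:eth}). With equal deviations, $\Omega(q\log q)$ queries are needed for each fixed ratio unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:np}). All the lower bounds use specially constructed families $\Y$. They do not rule out better algorithms for particular problems, such as shortest paths or spanning trees.

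We are not aware of a published approximation guarantee for (DDID) that covers arbitrary nominal problems. Apart from~\cite{CGOP}, the closest complexity study is~\cite{CGP}, which treats selection under a discrete budget. Several of our tools come from elsewhere. Our reformulation combines the thresholds of~\cite{BS} with the convexification of $\Y$ in~\cite{OPR}. We use randomized rounding~\cite{RT} with alterations~\cite{BKNS}, and we take from Chekuri, Quanrud and Torres~\cite{CQT} the idea of examining entries in increasing order to obtain a bound in terms of $\ell_1$-sparsity. The oracle bounds use $\varepsilon$-nets~\cite{HW}. Our last reduction follows the pattern of those for set cover~\cite{Feige} and congestion minimization~\cite{CGKT}.

Section~\ref{sec:ref} reformulates (DDID) as a packing problem and derives a linear relaxation, which Section~\ref{sec:alg} rounds. Section~\ref{sec:oracle} contains the lower bounds for algorithms based on a nominal solver, and Section~\ref{sec:explicit} those for explicit nominal problems.

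\section{Reformulation of DDID}\label{sec:ref}

A \emph{nominal oracle} returns a minimizer of $w(Y)$ over $\Y$ for any rational vector $w$. We write $\Theta=\{0,d_1,\dots,d_n\}$ and $[x]^+=\max\{x,0\}$.

\subsection{Mixtures of plans}

A \emph{plan} is a triple $\pi=(Y,\theta,S)$ with $Y\in\Y$, a threshold $\theta\ge0$, and $S\subseteq Y$. The set $S$ contains the items that the plan requires to be queried. The \emph{loads} of the plan are
\[
b_0=\theta,\qquad
b_i=\begin{cases}d_i&\text{if }i\in S,\\ \min\{d_i,\theta\}&\text{if }i\in Y\setminus S,\\ 0&\text{if }i\in[n]\setminus Y,\end{cases}
\]
and its \emph{excess} is $a=c(Y)-\nu+\sum_{i\in Y}(d_i-b_i)\ge0$. A \emph{mixture} $z$ is a probability distribution on finitely many plans, and $\E$ denotes expectation under $z$. We let $Q(z)$ be the union of the sets $S$ in the support of $z$, and
\[
\val(z)=\E a+\Gamma\max_{0\le i\le n}\E b_i .
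\]

\begin{proposition}\label{prop:ref}
For every $Q\subseteq[n]$, we have $\Phi(Q)-\nu=\min\{\val(z)\mid Q(z)\subseteq Q\}$. The minimum is attained by a mixture whose thresholds lie in $\Theta$.
\end{proposition}

\begin{proof}
Let $X$ be the set of non-negative vectors indexed by $Q\cup\{0\}$ whose entries sum to $\Gamma$. For $x\in X$ and a plan $\pi$ with $S\subseteq Q$, put $F(\pi,x)=a+\sum_{i\in Q\cup\{0\}}x_ib_i$. Such a plan has $b_i\le b_0$ for every item $i\notin Q$.

Fix $\mu\in\Xi$, and define $x\in X$ by $x_i=\mu_i/d_i$ for $i\in Q$, with $x_0$ the remaining budget. Every $\xi\in\Xi(Q,\mu)$ satisfies $\xi_i\le(d_i-b_i)+b_i\xi_i/d_i$ for $i\in Y$. Hence the worst-case cost of $Y$ is at most $\nu+F(\pi,x)$. Averaging over any mixture with $Q(z)\subseteq Q$ gives $\Phi(Q)-\nu\le\val(z)$.

Conversely, consider the zero-sum game with payoff $F$, played on $X$ and the plans with $S\subseteq Q$ and $\theta\in\Theta$. Its value $V$ is the least value of a mixture of these plans. By the minimax theorem, some $x\in X$ satisfies $F(\pi,x)\ge V$ for all of them. Define $x'\in X$ by $x'_i=\min\{x_i,1\}$ for $i\in Q$ and $x'_0=x_0+\sum_{i\in Q}[x_i-1]^+$. Let the adversary reveal $\mu_i=x'_id_i$ on $Q$, and let $Y$ be a best response. By linear programming duality, as in~\cite{BS}, the worst-case cost of $Y$ is
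\[
c(Y)+\sum_{i\in Y\cap Q}x'_id_i+x'_0\theta+\sum_{i\in Y\setminus Q}[d_i-\theta]^+
\]
for some $\theta\in\Theta$, and this is at most $\Phi(Q)$. Take $\pi=(Y,\theta,S)$ with $S=\{i\in Y\cap Q\mid x_i\le1\}$. An item of $S$ adds $x'_id_i$ to $F(\pi,x)-c(Y)$. Any other item of $Y\cap Q$ adds $d_i+(x_i-1)b_i\le x'_id_i+(x_i-1)\theta$. The terms $(x_i-1)\theta$ sum to at most $(x'_0-x_0)\theta$, so $V\le F(\pi,x)\le\Phi(Q)-\nu$.
\end{proof}

\subsection{A linear relaxation}

We replace the condition $|Q(z)|\le q$ by a single linear inequality. The variables are a number $t$ and a mixture $z$ with thresholds in $\Theta$:
\begin{equation}\label{eq:LP}
\min\ \bigl\{\E a+\Gamma t\ \bigm|\ \E b_i\le t\ \ (0\le i\le n),\quad \E\,d(S)\le qt\bigr\}.
\end{equation}

\begin{lemma}\label{lem:LP}
The value of~\eqref{eq:LP} is at most $\OPT-\nu$. An optimal solution with polynomial support can be computed in polynomial time with a nominal oracle.
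\end{lemma}

\begin{proof}
Take an optimal set $Q$, the mixture given by Proposition~\ref{prop:ref}, and $t=\max_i\E b_i$. Since $d(S)\le\sum_{i\in Q}b_i$, we have $\E\,d(S)\le qt$. This proves the first claim.

The dual of~\eqref{eq:LP} maximizes $y$ subject to $u,\eta\ge0$, $\sum_iu_i+q\eta\le\Gamma$, and $y\le a+\sum_iu_ib_i+\eta\,d(S)$ for every plan. For a fixed $\theta\in\Theta$, minimizing this right-hand side is a nominal problem with weights
\begin{equation}\label{eq:pricing}
c_i+\min\bigl\{(u_i+\eta)d_i,\ [d_i-\theta]^++u_i\min\{d_i,\theta\}\bigr\}.
\end{equation}
So $n+1$ oracle calls separate the dual, and the ellipsoid method~\cite{GLS} gives the second claim.
\end{proof}

Imposing $S\subseteq Q$ and dropping the last constraint of~\eqref{eq:LP}, the same argument recovers the fact~\cite{OPR} that $\Phi(Q)$ is computable in polynomial time.

\section{Approximation with extra queries}\label{sec:alg}

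An optimal solution of~\eqref{eq:LP} may spread small loads over all $n$ items. We therefore sample a few of its plans. Plans with large loads are sampled more often and receive smaller weights.

\begin{proposition}\label{prop:round}
Let $0<\varepsilon\le1$ and $1+\varepsilon\le\alpha\le q$ be rational. From any feasible solution $(z,t)$ of~\eqref{eq:LP}, one can compute in expected polynomial time a mixture $z'$ such that
\[
\val(z')\le\alpha(\E a+\Gamma t)\qquad\text{and}\qquad|Q(z')|\le C_\varepsilon N(q,\Delta,\alpha),
\]
where $C_\varepsilon$ is polynomial in $1/\varepsilon$.
\end{proposition}

\begin{proof}
If $t=0$, then $Q(z)=\emptyset$ and we take $z'=z$. Otherwise we rescale the costs so that $t=1$. Put
\[
\delta=\varepsilon/100,\qquad\gamma=\delta\alpha,\qquad h=(1+\gamma)\ln(1+\gamma)-\gamma,\qquad P=\frac{q}{\gamma\delta}.
\]

\medskip\noindent\textbf{Step 1: the loads to be controlled.}
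Call item $i$ \emph{busy} if $d_i\Pr(i\in S)>\gamma$. Since $\E\,d(S)\le q$, at most $q/\gamma$ items are busy. To each plan we associate a vector $v$, whose coordinates we call rows. We set $v_0=\theta$, $v_i=b_i$ for busy items, and $v_i=d_i\mathbf 1_{i\in S}$ for the other items. Then $\E v_i\le1$ in every row, and $\E v_i\le\gamma$ for items that are not busy. Moreover,
\begin{equation}\label{eq:v}
b_i\le v_i+v_0,\qquad
\|v\|_\infty\le\min\bigl\{\max_id_i,\ \theta+d(S)\bigr\},\qquad
\E\|v\|_1\le1+\frac q\gamma+q\le\frac{3q}\delta .
\end{equation}
Let $S^+=\{i\in S\mid d_i>\gamma\}$, so that $\E|S^+|\le q/\gamma$. We discard the plans with $|S^+|>P$. By Markov's inequality, their total probability is at most $\delta$.

\medskip\noindent\textbf{Step 2: sampling.}
For each remaining plan $\pi$, let $W=\max\{\gamma,\|v\|_\infty\}$ and $\sigma=\max\{1,\|v\|_1/W\}$. Choose a rational $m$ between one and two times
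\[
\max\Bigl\{\frac1{\gamma\delta^3},\ \frac{\ln(\sigma/\delta^2)}h\Bigr\},
\]
and put $w=1/(mW)$. Make $k=\lceil z_\pi/w\rceil$ copies of $\pi$, and draw each copy independently with probability $z_\pi/(kw)$. A copy has \emph{weight} $w\le\delta^3$, and its \emph{size} in row $i$ is $wv_i\le1/m\le\gamma$. The expected weight drawn from $\pi$ is $z_\pi$. Since $z_\pi W\le\max\{\gamma,1\}$, there are polynomially many copies.

\medskip\noindent\textbf{Step 3: alteration.}
We \emph{reject} a drawn copy if it has positive size $x$ in some row $i$, and the other drawn copies of size at most $x$ in that row have total size greater than $\E v_i+\gamma$. The other drawn copies are \emph{kept}. By considering the largest kept copy in row $i$, we see that
\begin{equation}\label{eq:kept}
\text{the kept copies have total size at most }\E v_i+2\gamma\text{ in row }i.
\end{equation}
Let $X$ be a sum of independent variables in $[0,x]$ with mean at most $\bar v\le1$. Markov's inequality applied to $(1+\gamma)^{X/x}$ gives the Chernoff bound
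\[
\Pr(X\ge\bar v+\gamma)\le\exp\Bigl(\frac{\gamma\bar v-(\bar v+\gamma)\ln(1+\gamma)}x\Bigr)\le e^{-h/x}.
\]
Also, $e^{-A/\beta}\le\beta e^{-A}$ whenever $A\ge1$ and $0<\beta\le1$. As $hm\ge1$, a copy that has been drawn is rejected with probability at most
\[
\sum_{i:\,v_i>0}e^{-hmW/v_i}\le\sum_i\frac{v_i}We^{-hm}\le\sigma e^{-hm}\le\delta^2 .
\]

\medskip\noindent\textbf{Step 4: a good outcome.}
Let $K$ be the expected sum of $|S^+|$ over the drawn copies. Consider the following four events.
\begin{enumerate}
\item[(i)] The drawn weight is less than $1-5\delta$.
\item[(ii)] The rejected weight exceeds $16\delta$.
\item[(iii)] The sum of $|S^+|$ over the drawn copies exceeds $16K/\delta$.
\item[(iv)] The sum of $wa$ over the drawn copies exceeds $(1+\delta)\E a$.
\end{enumerate}
The drawn weight has mean at least $1-\delta$ and variance at most $\delta^3$, so (i) has probability at most $\delta/16$ by Chebyshev's inequality. By Markov's inequality, (ii) and (iii) each have probability at most $\delta/16$, and (iv) has probability at most $1/(1+\delta)\le1-\delta/2$. Hence none of them occurs with probability at least $\delta/4$. The events can be tested, and we repeat Steps~2 and~3 until none occurs.

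The kept weight is then at least $1-21\delta$. To form $z'$, normalize the weights of the kept copies and replace each plan $(Y,\theta,S)$ by $(Y,\max\{\theta,\gamma\},S^+)$. This replacement raises each load by an amount in $[0,\gamma]$, so it does not raise the excess.

Before normalization and replacement, \eqref{eq:kept} bounds the weighted load by $1+2\gamma$ in row $0$ and for busy items. For the other items, \eqref{eq:v} and~\eqref{eq:kept} give the bound $3\gamma+(1+2\gamma)$. So under $z'$, every expected load is at most
\[
\frac{1+6\gamma}{1-21\delta}\le\alpha,
\]
where we used $\alpha(1-27\delta)\ge1$. The expected excess is at most $\frac{1+\delta}{1-21\delta}\E a\le\alpha\,\E a$. This proves the bound on $\val(z')$.

\medskip\noindent\textbf{Step 5: the number of queries.}
We have $|Q(z')|\le16K/\delta$ and $K=\sum f_\pi m_\pi$, where $f_\pi=z_\pi W|S^+|$ and the sum ranges over the remaining plans with $S^+\ne\emptyset$. For these plans, $W=\|v\|_\infty$ and $W\sigma=\|v\|_1$. By~\eqref{eq:v}, $W|S^+|$ is at most $\Delta\,d(S)$ and at most $P(\theta+d(S))$. Therefore
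\[
\sum f_\pi\le\min\{\Delta q,\,2qP\}\le\frac{2qD}{\delta^2},\qquad
\sum f_\pi\sigma_\pi\le P\,\E\|v\|_1\le\frac{3q^2}{\delta^3\alpha}.
\]
Let $s=q/(\alpha D)\ge1$. From $\ln\sigma\le\ln s+\sigma/s$, we get
\[
\sum f_\pi\ln\sigma_\pi\le\frac{2qD}{\delta^2}\ln s+\frac{3qD}{\delta^3}.
\]
Finally, $h\ge\frac\gamma2\ln(1+\gamma)\ge\frac{\delta^2\alpha}2\ln(1+\alpha)\ge\frac{\delta^2\alpha}4\ln(2\alpha)$, where the middle inequality follows from the concavity of the logarithm. Substituting these bounds in the definition of $m$ shows that $K$ is at most a polynomial in $1/\delta$ times
\[
\frac{qD}\alpha\Bigl(1+\frac{\ln s}{\ln(2\alpha)}\Bigr)=N(q,\Delta,\alpha).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1$ and $1+\varepsilon\le\alpha\le q$ be rational. For every instance of \textup{(DDID)}, an $\alpha$-good set of size at most $C_\varepsilon N(q,\Delta,\alpha)$ can be computed with a nominal oracle in expected time polynomial in the input size and $1/\varepsilon$.
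\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:round} to the solution from Lemma~\ref{lem:LP}, and return $Q(z')$. By Proposition~\ref{prop:ref}, $\Phi(Q(z'))-\nu\le\val(z')\le\alpha(\OPT-\nu)$.
\end{proof}

\begin{remark}
Suppose that $c\ge0$ and that the oracle is only a $\rho$-approximation for non-negative weights. Replace $\nu$ by $0$, which preserves $a\ge0$ and both propositions. The weights~\eqref{eq:pricing} are non-negative, so the ellipsoid method with approximate separation, as in~\cite{JMS}, finds a feasible solution of~\eqref{eq:LP} of value at most $(1+\varepsilon)\rho\,\OPT$. Rounding it gives $\Phi(Q)\le(1+\varepsilon)\rho\alpha\,\OPT$ with the same number of queries.
\end{remark}

\section{Hardness of DDID with a nominal oracle}\label{sec:oracle}

A \emph{black-box algorithm} receives $n,q,c,d,\Gamma$ and learns about $\Y$ only by calling a nominal oracle. It may be randomized, and its other computations are unrestricted. From now on, all instances have $c=0$, $\Gamma=1$ and $d\ge1$.

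\subsection{Preliminary results}

\begin{lemma}\label{lem:basic}
Let $Q\subseteq[n]$.
\begin{enumerate}
\item[(a)] If a random solution $Y\subseteq Q$ satisfies $d_i\Pr(i\in Y)\le t$ for all $i$, then $\Phi(Q)\le t$.
\item[(b)] Let $Z$ be a set of at most $H$ items, all of deviation $K$. If every solution contained in $Q$ meets $Z$, then $\Phi(Q)\ge\min\{1/2,K/(2H)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Proposition~\ref{prop:ref} to the plans $(Y,0,Y)$. For (b), use $\Phi(Q)\ge\Phi(Q\cup Z)$. The adversary reveals $\min\{1/2,K/(2H)\}$ on each item of $Z$ and zero elsewhere, which uses at most half of the budget. A solution that avoids $Z$ has an item outside $Q\cup Z$, and the other half of the budget raises its cost to at least $1/2$.
\end{proof}

Our instances consist of many random \emph{decoys} and a few \emph{planted} solutions that fit well together. The next lemma shows that the oracle rarely reveals the latter.

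\begin{lemma}\label{lem:hide}
Let $n\ge2$, and let $\Y_0$ consist of $M$ independent draws from each of at most $n$ distributions on $2^{[n]}$. With probability at least $3/4$, the family $\Y_0$ has the following property. Let $\mathcal P$ be a new random family of $J$ possibly dependent sets, each following one of these distributions. There are nominal oracles for $\Y_0$ and $\Y_0\cup\mathcal P$, the first independent of $\mathcal P$, such that any algorithm making at most $T$ calls has the same run on both, except with probability $4TJn^2/M$.
\end{lemma}

\begin{proof}
Halfspaces have VC-dimension $n+1$, so there are at most $2^{(n+1)^2}$ families of the form $\{Y\mid w(Y)<\tau\}$. If such a family has probability greater than $4n^2/M$ under one of the distributions, then $\Y_0$ misses it with probability at most $e^{-4n^2}$. Since $n2^{(n+1)^2}e^{-4n^2}\le1/4$, with probability at least $3/4$ none is missed. In that case, for every $w$, a new draw is strictly cheaper than all of $\Y_0$ with probability at most $4n^2/M$.

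Fix an oracle for $\Y_0$, and let the oracle for $\Y_0\cup\mathcal P$ give the same answer whenever that answer is still optimal. The weight vectors in the run on $\Y_0$ do not depend on $\mathcal P$. A union bound over these vectors and the sets of $\mathcal P$ completes the proof.
\end{proof}

For a word $v\in\Z_\ell^p$, let $G(v)=\{(s,v_s)\mid s\in[p]\}$, a subset of the grid $[p]\times\Z_\ell$.

\begin{lemma}\label{lem:expand}
Draw $M'$ independent uniform words, and suppose that $M'2^p(R/\ell)^{p/4}\le1/5$. With probability at least $3/4$, for every $k\le R$, the sets $G(v)$ of any $k$ draws cover at least $3kp/4$ points.
\end{lemma}

\begin{proof}
Fix $k$ draws and expose their $kp$ letters one by one. Each letter repeats an earlier point with conditional probability at most $R/\ell$. So more than $kp/4$ repetitions occur with probability at most $2^{kp}(R/\ell)^{kp/4}$. A union bound gives failure probability at most $\sum_{k\ge1}5^{-k}=1/4$.
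\end{proof}

\subsection{Lower bound on the number of queries}

\begin{theorem}\label{thm:lower}
There is a constant $\kappa>0$ such that the following holds for all sufficiently large $q$, all $\Delta\ge1$ and all $1\le\alpha\le\sqrt q$. Put $N^-=qD/\alpha$ if $q/(\alpha\ln^8q)<\Delta<q/\alpha$, and $N^-=N(q,\Delta,\alpha)$ otherwise. For every black-box algorithm making at most $q^{(\ln q)/2}$ calls, there is an instance with $n\le q^4$ and spread at most $\Delta$, together with an oracle, on which the algorithm returns an $\alpha$-good set of size less than $\kappa N^-$ with probability less than $1/2$.
\end{theorem}

\begin{proof}
\textbf{Parameters.} Let $g=\lfloor4\alpha\rfloor+1\le5\alpha$ and $K=\lceil D/20\rceil\le D$. Either $K=1$ or $K\le D/10$, and in both cases $Kg\le q/2$. Put
\[
\sigma=\Bigl\lfloor\frac q{2Kg}\Bigr\rfloor\ge\frac q{20\alpha D},\qquad
p=\Bigl\lfloor\frac q{2g}\Bigr\rfloor\ge\frac q{20\alpha},\qquad
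\ell=q^3,\qquad M=\lceil q^{\ln q}\rceil .
\]
Let $r=1+\lfloor\ln\sigma/(2\ln g)\rfloor$ if $\sigma\ge\ln^7q$, and $r=1$ otherwise. Then $r\le\ln q$, and $R=rK$ is at most $q^2$.

\medskip\noindent\textbf{Items and decoys.}
The \emph{heavy} items form the set $[K]\times[\sigma]\times\Z_g$ and have deviation $K$. The \emph{light} items form the grid $[p]\times\Z_\ell$ and have deviation $1$. For $j\in[K]$, $u\in\Z_g^\sigma$ and $v\in\Z_\ell^p$, define the set of \emph{type} $j$
\[
Y(j,u,v)=\{(j,s,u_s)\mid s\in[\sigma]\}\cup G(v).
\]
The decoys $\Y_0$ consist of $M$ uniform draws of each type. We can fix them so that three properties hold, because each has probability at least $3/4$ for large $q$.
\begin{enumerate}
\item[(i)] The property of Lemma~\ref{lem:hide} holds.
\item[(ii)] Any $R$ draws cover at least $3Rp/4$ light items. Lemma~\ref{lem:expand} applies since $p\ge\sqrt q/20$, so that $KM(16/q)^{p/4}\to0$.
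\item[(iii)] Any $r$ draws of the same type share a heavy item. This is trivial if $r=1$. Otherwise $g^{r-1}\le\sqrt\sigma$, so given draws share no heavy item with probability $(1-g^{1-r})^\sigma\le e^{-\sqrt\sigma}$. As $\sigma\ge\ln^7q$, we have $KM^re^{-\sqrt\sigma}\to0$.
\end{enumerate}

\noindent\textbf{Planted solutions.}
Choose $u$ and $v$ uniformly, and let $\mathcal P$ consist of the $Kg$ sets $Y(j,u+i\mathbf 1,v+i\mathbf 1)$ for $j\in[K]$ and $0\le i<g$. Each is uniform within its type. We take $\Y=\Y_0\cup\mathcal P$.

The planted sets cover $K\sigma g+gp\le q$ items. A uniformly chosen planted set contains each heavy item with probability $1/(Kg)$, and each light item with probability at most $1/g$. By Lemma~\ref{lem:basic}(a), $\OPT\le1/g$. Hence every $\alpha$-good set has $\Phi(Q)<1/4$.

\medskip\noindent\textbf{Small outputs are not good.}
By (i), the output agrees with probability $1-o(1)$ with a set $Q$ that is independent of $\mathcal P$. Suppose that $|Q|<3Rp/4$. Then $Q$ has fewer than $R$ points in some column $\{s\}\times\Z_\ell$. So $Q$ contains a planted set with probability at most $gR/\ell=o(1)$.

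Assume that it contains none. By (ii), it contains fewer than $R$ decoys. Split these into batches of at most $r$ decoys of the same type, using at most $R/r+K=2K$ batches. By (iii), each batch has a common heavy item. Lemma~\ref{lem:basic}(b) with $H=2K$ gives $\Phi(Q)\ge1/4$. Thus, on average over $\mathcal P$ and hence for some $\mathcal P$, the algorithm returns an $\alpha$-good set of size less than $3Rp/4$ with probability $o(1)$.

It remains to compare $Rp\ge rqD/(400\alpha)$ with $N^-$. Let $\Lambda=\ln(2q/D)/\ln(2\alpha)$. If $\Delta\ge q/\alpha$, then $\Lambda=1$. If $\Delta\le q/(\alpha\ln^8q)$, then $\sigma\ge\ln^7q$. In that case $r\ge\max\{1,\ln\sigma/(6\ln(2\alpha))\}$, while $\Lambda\le1+\ln(20\sigma)/\ln(2\alpha)$. So $r=\Omega(\Lambda)$ in both cases. In the remaining range, we use $r\ge1$.
\end{proof}

In the exceptional range, $N/N^-=\Lambda=O(\log\log q)$. We do not know whether this factor is necessary.

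\begin{remark}
The proof also works with $r=1$, any $\ell\ge q^3$ and $M=\lfloor\ell^{p/8}\rfloor$. It then shows that $n^{\Omega(q/\alpha)}$ calls are needed to use fewer than $\kappa qD/\alpha$ queries. For a fixed ratio and arbitrary deviations, the number of calls therefore falls from $n^{\Omega(q)}$, as in plain enumeration, to a polynomial within a constant factor of $q^2$ queries.
\end{remark}

\begin{corollary}
Consider black-box algorithms that make polynomially many calls and return at most $q$ queries. Their best ratio is $\Theta(\sqrt q)$ for arbitrary deviations, and $\Theta(\log q/\log\log q)$ for equal deviations.
\end{corollary}

\begin{proof}
For $\alpha\ge2$, the function $N$ is non-decreasing in $\Delta$, and it equals $q^2/\alpha^2$ once $\Delta\ge q/\alpha$. Also, $N(q,1,\alpha)=q\ln(2q)/(\alpha\ln(2\alpha))$. Take $\alpha$ to be a multiple of $\sqrt q$ in the first case and of $\ln q/\ln\ln q$ in the second. A large multiple gives $C_1N\le q$ in Theorem~\ref{thm:upper}, and bounded values of $q$ are handled by enumeration. A small multiple gives $\kappa N^->q$ in Theorem~\ref{thm:lower}.
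\end{proof}

\subsection{Ratio one}

We show next that the assumption $\alpha>1$ cannot be removed from Theorem~\ref{thm:upper}, whatever function of $q$ replaces $N$.

\begin{theorem}\label{thm:exact}
Fix $q\ge28$. For infinitely many $n$, no black-box algorithm making at most $n^{q/9-3}$ calls returns, with probability at least $1/2$ on every instance with $n$ items and equal deviations, a $1$-good set of size less than $\sqrt n$.
\end{theorem}

\begin{proof}
Let $p=4\lfloor(q-1)/4\rfloor\ge24$. Take $\ell$ large, $R=\lfloor\sqrt\ell\rfloor$ and $M=\lfloor\ell^{p/9}\rfloor$. The items are a \emph{hub} and the grid $[p]\times\Z_\ell$, all of deviation $1$. For a word $v$, let $A(v)$ consist of the hub and $G(v)$, and let $B(v)$ be the complement of $G(v)$ in the grid. The decoys are $M$ uniform draws of each of the two forms. We fix them so that the conclusions of Lemmas~\ref{lem:hide} and~\ref{lem:expand} hold, the latter with $M'=2M$.

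We plant $A(v^*)$ and $B(v^*)$ for a uniform word $v^*$. Mixing the plans $(A(v^*),0,A(v^*))$ and $(B(v^*),1,\emptyset)$ equally shows that $\OPT\le1/2$.

Since $n^{q/9-1}/M\to0$, the output agrees with probability $1-o(1)$ with a set $Q$ that is independent of $v^*$. Suppose that $|Q|<\sqrt n$, so that $|Q|<Rp/4$. By Markov's inequality, $|G(v^*)\cap Q|<p/2$ with probability $1-o(1)$. We prove that then $\Phi(Q)>1/2$. We may add the hub to $Q$.

Let $F$ be the set of decoy draws with $|G(v)\cap Q|\ge p/2$. We have $|F|<R$, because $R$ such draws would cover fewer than $Rp/4+Rp/2$ points. By Hall's theorem, we can assign to each draw in $F$ a set of $3p/4$ of its points $G(v)$, so that these sets are disjoint. Let $U$ be the set of points of $Q$ assigned to draws of the form $A(v)$. Every solution $A(v)\subseteq Q$ has at least $3p/4$ points in $U$. Every solution $B(v)$ has $|G(v)\cap U|\le p/2$, whether or not it belongs to $F$.

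The adversary reveals $1/(Rp)$ on each point of $U$, $x=\frac12-\frac5{8R}$ on the hub, and zero elsewhere. This leaves a budget $y=1-x-|U|/(Rp)\in[0,1]$. There are three cases.
\begin{itemize}
\item A solution $A(v)\subseteq Q$ costs at least $x+\frac3{4R}=\frac12+\frac1{8R}$.
\item A solution $A(v)\not\subseteq Q$ has worst-case cost at least $x+y\ge\frac34$.
\item A solution $B(v)$ contains an unqueried item, so its worst-case cost is at least $\frac{|U|-p/2}{Rp}+y=\frac12+\frac1{8R}$.\qedhere
\end{itemize}
\end{proof}

\section{Hardness of DDID for explicit nominal problems}\label{sec:explicit}

We now consider algorithms that receive a full description of an easy nominal problem. Since $\Phi(Q)$ is computable in polynomial time, the output of such an algorithm can be checked. The two theorems below therefore extend to randomized algorithms under the randomized versions of their hypotheses. Where necessary, we add unused items to ensure that $q\le n$.

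\subsection{Unequal deviations}

A 2-CSP consists of $k$ variables with labels in $\Sigma$, and of constraints listing the compatible labels for pairs of variables. Its value is the largest fraction of constraints satisfied by one labeling. Dinur and Manurangsi~\cite[Theorem~1]{DM} proved the following. Under the exponential time hypothesis (ETH), no polynomial-time algorithm distinguishes value $1$ from value less than $\zeta/k$, where $\zeta=2^{(\log k)^{2/3}}$, on instances with a constraint on every pair of variables.

\begin{theorem}\label{thm:eth}
Fix rationals $\alpha_0\ge1$, $\lambda\ge0$, $\beta>0$ and $\eta>0$ with $\lambda+\beta\le1$, and put $\alpha=\alpha_0q^\lambda$. Under ETH, there is a nominal problem solvable in polynomial time for which no polynomial-time algorithm finds an $\alpha$-good set of size $O(q^{1+\beta-\lambda-\eta})$ on all instances of spread at most $q^\beta$.
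\end{theorem}

Here $N(q,q^\beta,\alpha)=q^{1+\beta-\lambda+o(1)}$, so the exponent matches Theorem~\ref{thm:upper}. The choice $\lambda=0$, $\beta=1$ gives the lower bound $q^{2-o(1)}$ for every fixed ratio.

\begin{proof}
Take a 2-CSP as above. We may assume that $k$ is large, since bounded $k$ is handled by enumeration. Put $q=\lceil(6\alpha_0k)^{1/\beta}\rceil$ and $g=\lfloor2\alpha\rfloor+1\le3\alpha$, so that $k\le q^\beta$ and $gk\le q/2$. Let $P=\lfloor q/(2gk)\rfloor$.

For each $(j,u)\in[g]\times[k]$, create a heavy item of deviation $k$. For each $(j,v,y)\in[g]\times[k]\times\Sigma$, create a \emph{bundle} of $P$ items of deviation $1$. A solution is specified by a pair $(j,u)$ and a labeling $(y_v)_{v\in[k]}$ that satisfies all constraints involving $u$. It consists of the heavy item $(j,u)$ and the $k$ bundles $(j,v,y_v)$. The nominal problem is easy: once $j$, $u$ and $y_u$ are fixed, the other labels are chosen independently. If there is no solution, the 2-CSP does not have value $1$.

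Suppose that the value is $1$. A satisfying labeling yields $gk$ solutions, which cover $gk+gkP\le q$ items. By Lemma~\ref{lem:basic}(a), $\OPT\le1/g$. So every $\alpha$-good set has $\Phi(Q)<1/2$.

Suppose now that the value is less than $\zeta/k$ and that $\Phi(Q)<1/2$. Let $U_j$ be the set of $u$ such that $Q$ contains a solution with heavy item $(j,u)$. Lemma~\ref{lem:basic}(b) implies that $\sum_j|U_j|>k$.

Fix $j$ with $U_j\ne\emptyset$, and let $L_v$ be the set of labels $y$ such that $Q$ contains the bundle $(j,v,y)$. Each $u\in U_j$ has a label $y_u$ that is compatible with some label of $L_v$, for every $v\ne u$. Mark each variable independently with probability $1/2$. Give the label $y_u$ to each marked $u\in U_j$, and a uniform label of $L_v$ to every other variable $v$. Counting only constraints between a marked variable of $U_j$ and an unmarked variable, the expected number of satisfied constraints is at least
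\[
\frac14\sum_{u\in U_j}\sum_{v\ne u}\frac1{|L_v|}\ge\frac{|U_j|(k-1)^2}{4\sum_v|L_v|}.
\]
This number is at most $\zeta(k-1)/2$, so $\sum_v|L_v|\ge|U_j|(k-1)/(2\zeta)$. Summing over $j$, we obtain
\[
|Q|\ge\frac{Pk(k-1)}{2\zeta}\ge\frac{q(k-1)}{8g\zeta}=q^{1+\beta-\lambda-o(1)} .
\]
An algorithm as in the statement would therefore distinguish the two cases.
\end{proof}

\subsection{Equal deviations}

A label cover instance is a bipartite multigraph with edge set $E$ and an alphabet $\Sigma$, in which each edge $f$ carries a possibly partial map $\psi_f$ from $\Sigma$ to $\Sigma$. A labeling satisfies $f$ if $\psi_f$ sends the label of its left end to the label of its right end. Dinur and Steurer~\cite[Corollary~1.4]{DS} proved that it is NP-hard to distinguish value $1$ from value at most $(\ln L)^{-3}$, for instances of size $L$ with $|\Sigma|\le L$.

We also use the universal sets of Naor, Schulman and Srinivasan~\cite{NSS}. Let $g$ be a fixed power of two and $r=\lceil\ln L\rceil$. Their construction gives, in time polynomial in $L$, a family $\mathcal F$ of maps $\Sigma\to[g]$ such that every map defined on at most $gr$ labels extends to a member of $\mathcal F$.

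\begin{theorem}\label{thm:np}
For every fixed $\alpha\ge1$, there is $\kappa_\alpha>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds an $\alpha$-good set of size at most $\kappa_\alpha q\ln q$. This holds even when all deviations are equal and $\Y$ is given as a list.
\end{theorem}

\begin{proof}
Fix a power of two $g>2\alpha(\lceil\ln g\rceil+3)$, and take a label cover instance with $L$ large.

\medskip\noindent\textbf{Construction.}
A \emph{player} is a pair $(e,j)\in E\times[g]$, so there are $J=g|E|$ players. A \emph{test} is a tuple $\tau=(f_1,e_1,\dots,f_g,e_g)$ of edges in which $f_1,\dots,f_g$ have a common right end and $e_j$ has the same left end as $f_j$. This test \emph{involves} the $g$ players $(e_j,j)$.

All items have deviation $1$. There is a test item $(\tau,\varphi)$ for each test $\tau$ and each $\varphi\in\mathcal F$. Let $P$ be the number of test items. We add one private item for each player, and a bundle of $P$ items for each player and label. For each player $(e,j)$ and label $x$, the solution $Y(e,j,x)$ consists of:
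\begin{itemize}
\item the private item of the player and its bundle for $x$;
\item every test item $(\tau,\varphi)$ such that $\tau$ involves $(e,j)$ and either $\varphi(\psi_{f_j}(x))=j$ or $\psi_{f_j}(x)$ is undefined.
\end{itemize}
Put $q=3JP$. The instance has size polynomial in $L$, so $rq/(3g)\ge\kappa_\alpha q\ln q$ for some $\kappa_\alpha>0$.

\medskip\noindent\textbf{(a) The value is $1$.}
Give each player $(e,j)$ the label of the left end of $e$ in a satisfying labeling. In any test, the labels of all $g$ players have the same image $y$, so $(\tau,\varphi)$ is used only by the player with index $j=\varphi(y)$. The $J$ resulting solutions are thus disjoint, and they cover at most $q$ items. By Lemma~\ref{lem:basic}(a), $\OPT\le1/J$.

\medskip\noindent\textbf{(b) The value is at most $(\ln L)^{-3}$.}
We show that every $Q$ with $|Q|\le rq/(3g)=rJP/g$ has $\Phi(Q)>\alpha/J$, which completes the proof.

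The \emph{list} of a player consists of the labels whose bundles lie in $Q$. At most $J/g$ players have more than $r$ labels. We call them \emph{long} and replace their lists by the empty set. A test is \emph{clean} if the images under $\psi_{f_1},\dots,\psi_{f_g}$ of the lists of its players are pairwise disjoint. By the choice of $\mathcal F$, a clean test has an item that belongs to $Y(e_j,j,x)$ for all $j$ and all $x$ in the list of $(e_j,j)$.

Draw a test as follows. Choose a right vertex with probability proportional to its degree. Choose $f_1,\dots,f_g$ independently and uniformly among its edges, and then $e_j$ uniformly among the edges at the left end of $f_j$. Each $e_j$ is uniform in $E$.

Fix $j\ne j'$ and consider the following random labeling. A left vertex picks a uniform incident edge $e$ and takes a uniform label from the list of $(e,j)$. A right vertex picks a uniform incident edge $f'$, a uniform edge $e'$ at the left end of $f'$, and a uniform label $x'$ from the list of $(e',j')$. It takes the label $\psi_{f'}(x')$. Undefined choices are made arbitrarily. A uniform edge is satisfied with probability at least $r^{-2}$ times the probability that images $j$ and $j'$ of the random test intersect. Hence the random test fails to be clean with probability at most $g^2r^2(\ln L)^{-3}\le1/g$.

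Now draw $|E|\lceil\ln g\rceil$ independent tests. For a given player, let $\rho$ be the probability that the random test is clean, conditioned on involving this player. The average of $1-\rho$ over all players is at most $1/g$. The player is involved in no clean drawn test with probability at most
\[
(1-\rho/|E|)^{|E|\ln g}\le g^{-\rho}\le1-\rho+1/g .
\]
So there is an outcome in which at most $2J/g$ players are missed in this way.

Let $Z$ contain the item found above for each clean drawn test, together with the private items of the long and the missed players. Every solution contained in $Q$ meets $Z$, and $|Z|\le H=J(\lceil\ln g\rceil+3)/g$. Lemma~\ref{lem:basic}(b) gives $\Phi(Q)\ge1/(2H)>\alpha/J$.
\end{proof}

Hence, unless $\mathrm{P}=\mathrm{NP}$, the polynomial algorithm of~\cite{CGOP} for equal deviations does not extend to all easy nominal problems, even within a constant ratio. By Theorems~\ref{thm:upper} and~\ref{thm:np}, a logarithmic factor in the number of queries is then necessary and sufficient for each fixed ratio greater than one.

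\begin{thebibliography}{99}

\bibitem{BKNS} N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan. Solving packing integer programs via randomized rounding with alterations. \emph{Theory of Computing}, 8:533--565, 2012.

\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{CQT} C.~Chekuri, K.~Quanrud, and M.~R. Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. In \emph{IPCO}, 2019.

\bibitem{CGOP} X.~Chen, S.~German, J.~Omer, and M.~Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.

\bibitem{CGP} X.~Chen, M.~Goerigk, and M.~Poss. The robust selection problem with information discovery. arXiv:2501.02510, 2025.

\bibitem{CGKT} J.~Chuzhoy, V.~Guruswami, S.~Khanna, and K.~Talwar. Hardness of routing with congestion in directed graphs. In \emph{STOC}, 2007.

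\bibitem{DM} I.~Dinur and P.~Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.

\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014. Numbering as in arXiv:1305.1979.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45:634--652, 1998.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{JMS} K.~Jain, M.~Mahdian, and M.~R. Salavatipour. Packing Steiner trees. In \emph{SODA}, 2003.

\bibitem{NSS} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.

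\bibitem{OPR} J.~Omer, M.~Poss, and M.~Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. \emph{Open Journal of Mathematical Optimization}, 5, article~5, 2024.

\bibitem{PGDT} R.~Paradiso, A.~Georghiou, S.~Dabia, and D.~T\"onissen. Exact and approximate schemes for robust optimization problems with decision dependent information discovery. arXiv:2208.04115, 2022.

\bibitem{RT} P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7:365--374, 1987.

\bibitem{VGY} P.~Vayanos, A.~Georghiou, and H.~Yu. Robust optimization with decision-dependent information discovery. arXiv:2004.08490, 2020.

\end{thebibliography}

\end{document}
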